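\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sp}{Sp}
\newcommand{\GL}{GL}
\newcommand{\pp}{\mathfrak{p}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\wt}{wt}
\renewcommand{\Re}{\operatorname{Re}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Fluctuations of Young diagrams for a single balanced zero-one matrix
in symplectic skew Howe duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
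\maketitle

\begin{abstract}
Zero-one matrices $M$ of size $2n\times k$ label the standard basis $e_M$ of
$\bigwedge(\CC^{2n}\otimes\CC^k)$, and skew Howe $\Sp_{2n}\times\Sp_{2k}$-duality
splits this space into components labelled by Young diagrams. The squared
lengths of the projections of one vector $e_M$ form a probability measure on
diagrams. The average of these measures over all $M$ is the determinantal
measure sampled by Proctor's algorithm.

We show that the local fluctuations of the determinantal measure are already
present in a single vector. Let $n,k\to\infty$ with the same rate. Assume that
the weight of $e_M$ has Euclidean norm $O(n)$ and coordinates $o(n)$, and that
the sign matrix of $M$ stays away from the matrices of rank one. Then the
measure of this one deterministic matrix converges locally to the discrete sine
process in the bulk and to the hard-wall sine process at the wall. If
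$k=\varkappa n+O(1)$ with $\varkappa>1$, the first row has Tracy--Widom
fluctuations. The sine limit fails for a sign matrix of rank one. As a
consequence, the same limits hold for Proctor's algorithm applied to a uniformly
random matrix of any prescribed weight of the above size.
\end{abstract}

\tableofcontents

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

Consider a zero-one matrix $M=(M_{xj})$ with rows indexed by
$x\in[\pm n]=\{\pm1,\dots,\pm n\}$ and columns indexed by $j=1,\dots,k$. The
exterior product of the basis vectors of $\CC^{2n}\otimes\CC^k$ marked by its
ones is a unit vector $e_M$ in
\begin{equation}\label{eq:howe}
\mathcal F=\bigwedge\left(\CC^{2n}\otimes\CC^k\right)
=\bigoplus_{\lambda\subset k^n}V_{\Sp_{2n}}(\lambda)\otimes V_{\Sp_{2k}}(\overline\lambda').
\end{equation}
This decomposition is the symplectic skew Howe duality \cite{Howe}. Here
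$\overline\lambda'$ is the transposed complement of $\lambda$ in the $n\times k$
rectangle. Proctor's algorithm \cite{Proctor} assigns one diagram to each matrix,
but the vector $e_M$ is in general spread over many components. If $\Pi_\lambda$
is the orthogonal projection on the component $\lambda$, then
\begin{equation}\label{eq:muM}
\mu_M(\lambda)=\|\Pi_\lambda e_M\|^2
\end{equation}
is a probability measure on Young diagrams. These measures are the subject of the
paper.

Put $N=n+k$ and encode $\lambda$ by the particles $a_i=\lambda_i+n-i+1$ in
$\{1,\dots,N\}$. The average of $\mu_M$ over all matrices is
\begin{equation}\label{eq:munk}
\mu_{n,k}(\lambda)=2^{-2nk}\tr\Pi_\lambda
=\frac1{Z_{n,k}}\prod_{i<j}(a_i^2-a_j^2)^2\prod_{i=1}^n a_i^2\binom{2N}{N+a_i}.
\end{equation}
It is also the law of the output of Proctor's algorithm on a uniformly random
matrix. The product formula and the limit shape are due to Nazarov, Postnova and
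Scrimshaw \cite{NPS}. Nazarov and Selemenchuk \cite{NS} treated \eqref{eq:munk}
as a Christoffel transform of the Krawtchouk ensemble and obtained the discrete
sine kernel in the bulk $0<a<2\sqrt{nk}$. Together with Nikitin \cite{NNS} they
then found the Airy, hard-wall sine and discrete Hermite limits. For
$d$-connections and gap probabilities see \cite{Sel}, and for the
$\GL_n\times\GL_k$ case see \cite{GTW,Joh,BNNS}.

These results rest on determinantal formulas. So do the universality theorems for
discrete orthogonal polynomial ensembles \cite{BKMM} and for noncolliding walks
\cite{GP}. The Airy limit for certain tensor products in \cite{Ahn} uses explicit
formulas for characters. In these works a measure that comes from a
representation is defined by its dimensions or characters. The measure
\eqref{eq:muM} depends on a single vector, and we know no determinantal or
product formula for it in general. We prove that it nevertheless has the local
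statistics of \eqref{eq:munk}, under two conditions that can be read off from $M$.

Define the \emph{sign matrix} $S$ of $M$, of size $2n\times 2k$, and its half row
and column sums by
\[
S_{xj}=2M_{xj}-1,\quad S_{-x,-j}=-S_{xj}\quad(j>0),\qquad
w_x=\frac12\sum_{j\in[\pm k]}S_{xj},\quad w'_j=\frac12\sum_{x\in[\pm n]}S_{xj}.
\]
Then $\wt(M)=(w_1,\dots,w_n,w'_1,\dots,w'_k)$ is the weight of $e_M$ for
$\Sp_{2n}\times\Sp_{2k}$. We call a sequence of matrices $M$ with $N\to\infty$
\emph{admissible} if
\begin{itemize}
\item[(A)] the ratios $k/n$ and $n/k$ are bounded;
\item[(B)] it is \emph{balanced}: $\|\wt(M)\|_2=O(N)$ and $\|\wt(M)\|_\infty=o(N)$;
\item[(C)] the operator norm of $S$ satisfies $\limsup\|S\|/\sqrt{4nk}<1$.
\end{itemize}
Condition (B) allows weights as large as those of a typical random matrix. The
Hilbert--Schmidt norm of $S$ is $\sqrt{4nk}$, so (C) excludes only the sign
matrices that agree with a matrix of rank one in all but $o(N^2)$ entries. In
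particular $M$ may consist of a bounded number of constant blocks.

Let $\eta_a\in\{0,1\}$ be the number of particles at the site $a$. We write
$\EE_M$ for the expectation under $\mu_M$, and $\EE$, $\Var$ for the expectation
and variance under $\mu_{n,k}$.

\begin{thm}[Universality for a single matrix]\label{thm:main}
Consider an admissible sequence of matrices and fix $r\ge1$.
\begin{itemize}
\item[(a)] Let $I\subset\{1,\dots,N\}$ be a union of at most $r$ intervals that has
$o(N)$ points in $[1,2\sqrt{nk}]$. Then
\[
|\EE_MF-\EE F|\le o(1)\sqrt{\Var F}
\]
uniformly over real polynomials $F$ of degree at most $r$ in the variables
$\eta_a$, $a\in I$.
\item[(b)] Fix $\varepsilon>0$ and let $I$ consist of at most $r$ sites in
$[1,2\sqrt{nk}-\varepsilon N]$. Then the total variation distance between the
laws of $(\eta_a)_{a\in I}$ under $\mu_M$ and $\mu_{n,k}$ is $O(1/N)$.
\end{itemize}
\end{thm}

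\begin{cor}\label{cor:limits}
Consider an admissible sequence with $k/n\to\varkappa$, and put
\[
\rho(u)=\frac1\pi\cos^{-1}\left(\frac{\varkappa-1}{(\varkappa+1)\sqrt{1-u^2}}\right),
\qquad \mathcal S_u(m)=\frac{\sin(\pi\rho(u)m)}{\pi m},\quad \mathcal S_u(0)=\rho(u).
\]
Under $\mu_M$ the following holds.
\begin{itemize}
\item[(i)] The diagram converges uniformly in probability to the limit shape of
$\mu_{n,k}$.
\item[(ii)] For $0<u<2\sqrt\varkappa/(\varkappa+1)$ the process
$(\eta_{\lfloor uN\rfloor+i})_{i\in\ZZ}$ converges to the determinantal process with
the discrete sine kernel $\mathcal S_u(i-j)$.
\item[(iii)] The process $(\eta_i)_{i\ge1}$ converges to the determinantal process
with the kernel $\mathcal S_0(i-j)-\mathcal S_0(i+j)$.
\item[(iv)] If $(k-n)/\sqrt N$ has a finite limit, then $(\eta_{N-i})_{i\ge0}$ has the
same discrete Hermite limit \cite{NNS} as under $\mu_{n,k}$.
\item[(v)] If $\varkappa>1$ and $k=\varkappa n+O(1)$, then
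$(\lambda_1+n-2\sqrt{nk})/\varsigma$, where $\varsigma^3=(k-n)^2/(4\sqrt{nk})$, converges
to the GUE Tracy--Widom distribution.
\end{itemize}
\end{cor}

Averaging over the matrices of a given weight, we obtain a statement about
Proctor's algorithm itself, with input entries that are no longer independent.

\begin{cor}\label{cor:margins}
Let $k/n\to\varkappa\in(0,\infty)$, and let $\mathcal M\neq\emptyset$ be the set of all
matrices of a given weight $(w,w')$ that satisfies (B). The shape produced by
Proctor's algorithm from a uniformly random element of $\mathcal M$ has the law
\begin{equation}\label{eq:margins}
|\mathcal M|^{-1}\dim V_{\Sp_{2n}}(\lambda)_w\cdot\dim V_{\Sp_{2k}}(\overline\lambda')_{w'},
\end{equation}
where subscripts denote weight spaces. All statements of
Corollary~\ref{cor:limits} hold for this law.
\end{cor}

In random matrix terms, \eqref{eq:munk} plays the role of a Gaussian invariant
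ensemble and $M$ plays the role of a variance profile, see \eqref{eq:profile}.
Theorem~\ref{thm:main} is thus a counterpart of the universality of generalized
Wigner matrices \cite{EYY}, but its proof uses neither a local law nor a relaxation
dynamics. We expand $\mu_M/\mu_{n,k}$ in multivariate orthogonal polynomials
$Q_\nu$. An $r$-point statistic sees only the diagrams $\nu$ of Frobenius rank at
most $r$. We show that the coefficients of these diagrams decay exponentially
in $|\nu|$, up to the largest possible size (Theorem~\ref{thm:decay}).

Several ingredients are borrowed. Expanding a density in orthogonal polynomials is
the low-degree method of statistics \cite{KWB}, which was combined with group
invariance in \cite{KMW}. The description of invariants in a Clifford algebra
follows the ideas of \cite{Kostant,Mein}; see \cite{CNP} for Grassmannians. The use
of the inequality of arithmetic and geometric means for a product with a centered
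linear term is as in the bound on elementary symmetric polynomials in \cite{HNW}.
The link between Giambelli's formula and ratios of characteristic polynomials is
from \cite{BOS}.

The paper is organized as follows. In Section~\ref{sec:diagrams} we recall the
fermionic form of \eqref{eq:howe} and give examples, one of which shows that (C)
cannot be dropped. In Section~\ref{sec:polynomials} we introduce the polynomials
$Q_\nu$ and derive an integral representation for their averages. It is estimated
in Section~\ref{sec:asymptotics}. Theorem~\ref{thm:main} and its corollaries are
proved in Section~\ref{sec:local}. Open questions are listed in the Conclusion. The
Appendix contains the estimate for the Haar measure in which (C) is used.

\section{Random diagrams from a single matrix}\label{sec:diagrams}

Let $\psi^*_{xj}$ be the exterior multiplication by the basis vector $(x,j)$ of
$\CC^{2n}\otimes\CC^k$, and let $\psi_{xj}$ be its adjoint. For $j>0$ put
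$\gamma_{xj}=\psi^*_{xj}$ and $\gamma_{-x,-j}=\sgn(x)\psi_{xj}$. Then
\begin{equation}\label{eq:profile}
\{\gamma_{xj},\gamma_{yl}\}=\sgn(x)\sgn(j)\,\delta_{x,-y}\delta_{j,-l},\qquad
\langle e_M,\gamma_{xj}\gamma_{xj}^*e_M\rangle=\frac{1+S_{xj}}2 .
\end{equation}
Thus the span $\pp$ of these operators is $\CC^{2n}\otimes\CC^{2k}$, equipped with
the product of two symplectic forms, and $\operatorname{End}\mathcal F$ is its
Clifford algebra.

We use the following standard facts \cite{Mein}. Antisymmetrization of products
gives an equivariant linear isomorphism
$\Op:\bigwedge\pp\to\operatorname{End}\mathcal F$. We call the operators in
$\Op(\bigwedge^d\pp)$ homogeneous of degree $d$. Different degrees are orthogonal
for the trace scalar product, and $\Op(\omega)\Op(\omega')$ equals
$\Op(\omega\wedge\omega')$ up to terms of lower degree. For $Z\in\mathfrak{so}(\pp)$
there is a unique $\xi(Z)\in\bigwedge^2\pp$ with $[\Op\xi(Z),\gamma]=Z\gamma$ for all
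$\gamma\in\pp$. In \eqref{eq:howe} the pair
$(T,T')\in\mathfrak{sp}_{2n}\oplus\mathfrak{sp}_{2k}$ acts by
$\Op\xi(T\otimes1+1\otimes T')$.

Since \eqref{eq:howe} is multiplicity-free, the invariant operators are exactly
the operators $F=\sum_\lambda F(\lambda)\Pi_\lambda$. We identify them with functions
of $\lambda$, so that
\[
\EE F=2^{-2nk}\tr F,\qquad \EE_MF=\langle e_M,Fe_M\rangle .
\]

To get examples, take an $n\times k$ matrix $X$ with entries $\pm1$ and put
\begin{equation}\label{eq:example}
M_{\pm i,j}=\frac{1\pm X_{ij}}2,\qquad i=1,\dots,n .
\end{equation}
Then $w'=0$, the $w_i$ are the row sums of $X$, and $\|S\|=2\|X\|$. One admissible
choice is the matrix of Legendre symbols of $i-j$ modulo a prime $n=k$, with ones
on the diagonal. Another is obtained from
\[
\begin{pmatrix}1&1&-1&-1\\1&-1&1&-1\end{pmatrix}
\]
by replacing each entry with a constant block of size $\frac n2\times\frac k4$. Here
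the weight is zero and $\|S\|=\sqrt{2nk}$. With only two blocks the conclusion of
Theorem~\ref{thm:main} is false.

\begin{prop}\label{prop:exception}
Let $k$ be even, and in \eqref{eq:example} take $X_{ij}=1$ for $j\le k/2$ and
$X_{ij}=-1$ for $j>k/2$. Then $\wt(M)=0$, the matrix $S$ has rank one, and the
pattern $(\eta_a,\eta_{a+1},\eta_{a+2})=(1,0,1)$ has $\mu_M$-probability zero for
every $a$. In particular, statement (ii) of Corollary~\ref{cor:limits} fails.
\end{prop}

\begin{proof}
The subgroup $\GL_n\subset\Sp_{2n}$ acts on half of the columns of $e_M$ by $\det$
and on the other half by $\det^{-1}$. So it fixes $e_M$ and every $\Pi_\lambda e_M$. By
the Cartan--Helgason theorem \cite[Section 12.3]{GW}, the module
$V_{\Sp_{2n}}(\lambda)$ has a nonzero $\GL_n$-fixed vector only if all $\lambda_i$ are
even. Hence all distances $a_i-a_{i+1}$ are odd. In a discrete sine process of
density in $(0,1)$ every finite pattern has positive probability, because the
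restrictions of its kernel to finite sets have their eigenvalues in $(0,1)$.
\end{proof}

\section{A family of multivariate orthogonal polynomials}\label{sec:polynomials}

\subsection{Multivariate symplectic polynomials}

Let $\varphi_0,\dots,\varphi_{2N}$ be the orthonormal Krawtchouk functions on
$\{-N,\dots,N\}$, that is, the orthonormal polynomials for the weight
$2^{-2N}\binom{2N}{N+a}$ multiplied by its square root. They satisfy
\begin{equation}\label{eq:recurrence}
a\varphi_m(a)=b_{m+1}\varphi_{m+1}(a)+b_m\varphi_{m-1}(a),\qquad
b_m=\tfrac12\sqrt{m(2N-m+1)},
\end{equation}
and $\varphi_m(-a)=(-1)^m\varphi_m(a)$. The functions $\phi_m=\sqrt2\,\varphi_{2m+1}$,
$0\le m<N$, form an orthonormal basis of $\ell^2\{1,\dots,N\}$. Each $\phi_m$ is
$a\binom{2N}{N+a}^{1/2}$ times a polynomial of degree $m$ in $a^2$. These are the
even symplectic polynomials of \cite{NS}, as noted in \cite{NNS}.

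The determinants $\Psi_\nu(\lambda)=\det[\phi_{\nu_i+n-i}(a_j)]_{i,j=1}^n$ with
$\nu\subset k^n$ form an orthonormal basis for the counting measure on diagrams, and
$\mu_{n,k}=\Psi_\emptyset^2$ by \eqref{eq:munk}. Therefore the functions
\[
Q_\nu=\Psi_\nu/\Psi_\emptyset,\qquad\nu\subset k^n,
\]
form an orthonormal basis of $L^2(\mu_{n,k})$. They are symmetric polynomials in
$a^2=(a_1^2,\dots,a_n^2)$. Put
\[
[n]_\nu=\prod_{(i,j)\in\nu}\bigl(2(n+j-i)\bigr)\bigl(2(n+j-i)+1\bigr).
\]
The ratio of the leading coefficients of $\phi_{m-1}$ and $\phi_m$ is
$b_{2m}b_{2m+1}$. Multiplying these ratios over $m=n+j-i$, $(i,j)\in\nu$, we get
\begin{equation}\label{eq:leading}
Q_\nu=\frac{4^{|\nu|}}{\sqrt{[n]_\nu[k]_{\nu'}}}\,s_\nu(a^2)+\text{terms of lower degree},
\end{equation}
where $s_\nu$ is the Schur function.

\subsection{Clifford algebra and the integral representation}

Let $a_1,\dots,a_n$ also denote the standard coordinates on the dual of the Cartan
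subalgebra of $\mathfrak{sp}_{2n}$. For a symmetric function $f$ there is a unique
invariant element of the symmetric algebra $\operatorname{Sym}(\mathfrak{sp}_{2n})$
that restricts to $f(a^2)$. Let $\xi_1(f)$ be its image under the homomorphism
$\operatorname{Sym}(\mathfrak{sp}_{2n})\to\bigwedge\pp$ that extends
$T\mapsto\xi(T\otimes1)$. Then $\xi_1$ is an algebra homomorphism that multiplies
degrees by $4$. The sequence $(a_i)$ is $\lambda$ plus the half-sum of positive
roots, so the Harish-Chandra isomorphism gives, for $f$ homogeneous of degree $d$,
the operator identity
\begin{equation}\label{eq:symbol}
f(a^2)=\Op\xi_1(f)+\text{operators of degree less than }4d .
\end{equation}
Define $\xi_2$ in the same way for $\mathfrak{sp}_{2k}$. It satisfies
\eqref{eq:symbol} with the particles of $\overline\lambda'$, which fill the complement
of $\{a_i\}$ in $\{1,\dots,N\}$ by \cite[I.(1.7)]{Mac}. The power sums of the two
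configurations add up to constants. Hence $\xi_1$ and $\xi_2$ take opposite values on
power sums, and
\begin{equation}\label{eq:dual}
\xi_2(s_\beta)=(-1)^{|\beta|}\xi_1(s_{\beta'}).
\end{equation}
In particular, $\xi_1(s_\nu)=0$ unless $\nu\subset k^n$.

Define a linear functional $L$ on symmetric functions by
$L(f)=4^d\langle e_M,\Op\xi_1(f)\,e_M\rangle$ for $f$ homogeneous of degree $d$.

\begin{prop}\label{prop:homogeneous}
For $\nu\subset k^n$ the operator $Q_\nu$ is homogeneous of degree $4|\nu|$, and
\begin{equation}\label{eq:EQ}
\EE_MQ_\nu=\frac{L(s_\nu)}{\sqrt{[n]_\nu[k]_{\nu'}}}.
\end{equation}
\end{prop}

\begin{proof}
We have $\bigwedge\pp=\bigoplus_\kappa V_{\GL_{2n}}(\kappa)\otimes V_{\GL_{2k}}(\kappa')$.
The $\Sp_{2n}$-invariants in $V_{\GL_{2n}}(\kappa)$ form a line if all columns of
$\kappa$ have even length, and vanish otherwise \cite[Section 12.3]{GW}. So the
invariants in $\bigwedge\pp$ are labelled by the diagrams built of $2\times2$
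squares. Their dimension in degree $m$ is the number of $\nu\subset k^n$ with
$4|\nu|=m$. By \eqref{eq:symbol} and this count, the $Q_\nu$ with $|\nu|<d$ span all
invariant operators of degree less than $4d$. If $|\nu|=d$, then $Q_\nu$ is
orthogonal to them, so its homogeneous components of degree less than $4d$ vanish.
The remaining component is given by \eqref{eq:leading} and \eqref{eq:symbol}.
\end{proof}

Fix $r\le\min(n,k)$ and $t,t'\in\CC^r$. Put $t_{-x}=-t_x$, and $t_x=0$ for $|x|>r$. Let
$T=\operatorname{diag}(t_x)\in\mathfrak{sp}_{2n}$, and define
$T'\in\mathfrak{sp}_{2k}$ from $t'$ in the same way. Let $g,g'$ be Haar distributed
in the compact groups $\Sp_{2n}\cap U(2n)$ and $\Sp_{2k}\cap U(2k)$, and put
\[
Z=gTg^{-1}\otimes1+1\otimes g'T'g'^{-1}.
\]
Finally, let $\sigma$ be the diagonal operator $\gamma_{xj}\mapsto S_{xj}\gamma_{xj}$
on $\pp$.

\begin{prop}\label{prop:integral}
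The polynomial
\begin{equation}\label{eq:Phi}
\Phi(t,t')=\sum_{\alpha,\beta}(-1)^{|\beta|}
\frac{s_\alpha(t^2)\,s_\beta(t'^2)}{[n]_\alpha[k]_\beta}\,L(s_\alpha s_{\beta'}),
\end{equation}
where $\alpha$ and $\beta$ have at most $r$ rows, equals
$\iint\det(1+\sigma Z)^{1/2}\,dg\,dg'$. Here the square root is the polynomial in $Z$
with constant term $1$.
\end{prop}

\begin{proof}
Let $\Delta$ denote the Vandermonde product. For a diagonal element
$T\in\mathfrak{sp}_{2n}$ with eigenvalues $\pm t_1,\dots,\pm t_n$, Harish-Chandra's
formula \cite{HC} says that the invariant series $\int\exp(gTg^{-1})\,dg$ restricts to
\[
\mathrm{const}\cdot\frac{\det\bigl[\sinh(t_ia_j)/(t_ia_j)\bigr]_{i,j=1}^n}{\Delta(t^2)\Delta(a^2)}
=\sum_\alpha\frac{s_\alpha(t^2)s_\alpha(a^2)}{[n]_\alpha}.
\]
The equality is the Cauchy--Binet formula, with the constant fixed by $t=0$. Apply
this to $2T$ and $2T'$ and use \eqref{eq:dual}. We get
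\[
\Phi(t,t')=\iint\langle e_M,\Op\bigl(\exp\xi(2Z)\bigr)e_M\rangle\,dg\,dg',
\]
with the exponential taken in $\bigwedge\pp$.

Let $\Omega$ be the matrix of anticommutators in \eqref{eq:profile}, and write
$\xi(2Z)=\frac12\sum A_{ee'}\gamma_e\wedge\gamma_{e'}$ with $A$ antisymmetric. Then
$A\Omega=2Z$. The matrix $B_{ee'}=\frac12\langle e_M,[\gamma_e,\gamma_{e'}]e_M\rangle$ equals
$\frac12\sigma\Omega$. By Wick's theorem the integrand is $\sum_E\Pf A_E\Pf B_E$, the
sum over all principal submatrices. By the Pfaffian minor summation formula its
square is $\det(1+AB^{\mathsf T})=\det(1+Z\sigma)$.
\end{proof}

\section{Asymptotics of the averages of the polynomials}\label{sec:asymptotics}

From now on the sequence of matrices is admissible, $r$ is fixed and $N$ is large.
The positive constants $C,c$ may change from line to line. They may depend on $r$,
on the sequence and on other fixed parameters, but not on $N$ or on the diagrams.
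The \emph{rank} of a diagram is the number of its diagonal boxes. The goal of this
section is the following estimate.

\begin{thm}\label{thm:decay}
For an admissible sequence and fixed $r$ there are $C,c>0$ such that
\[
|\EE_MQ_\nu|\le Ce^{-c|\nu|}\qquad\text{for all }\nu\subset k^n\text{ of rank at most }r .
\]
\end{thm}

\subsection{Estimate of the integral}

Let $U$ be the $2n\times2r$ matrix formed by the columns of $g$ with indices in
$[\pm r]$. Let $S_j$ be the diagonal $2n\times2n$ matrix with entries $S_{xj}$. For
$j\in[\pm k]$ and $x\in[\pm r]$ put
\[
Y_j=U^*S_jU,\qquad\theta_x=\frac1{2k}\sum_{j\in[\pm k]}(Y_j^2)_{xx},\qquad
\omega_x=\sum_{y\in[\pm n]}w_y|U_{yx}|^2 .
\]
The $Y_j$ are Hermitian contractions, so $0\le\theta_x\le1$.

By (A) we can fix a constant $A\ge2^{N/\min(n,k)}$. Let $f(\theta)=-\log(1-\theta)$ on
$[0,1-1/A]$, and continue $f$ to $[0,1]$ along its tangent line. This function is
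convex and $A$-Lipschitz, and
\begin{equation}\label{eq:f}
\theta\le f(\theta)\le\min\{-\log(1-\theta),\,1+\log A\}.
\end{equation}
The next lemma is proved in the Appendix. Its point is that $\delta$ is positive.

\begin{lemma}\label{lem:haar}
There is $\delta>0$ such that
\begin{equation}\label{eq:haar}
\int\exp\Bigl((1+2\delta)\frac n2\sum_{x\in[\pm r]}f(\theta_x)\Bigr)dg\le C .
\end{equation}
Moreover, $\int e^{R|\omega_x|}dg\le C$ for every fixed $R$.
\end{lemma}

Conditions (A)--(C) and the symmetry $S_{-x,-j}=-S_{xj}$ are preserved when $S$ is
transposed. So the lemma also holds for $g'$, and we choose one $\delta$ for both
groups. Put
\[
\Gamma_{k,n}(s)=\max_{0\le\theta\le1}(1+s^2\theta)^k(1-\theta)^{(1+\delta)n}.
\]

\begin{lemma}\label{lem:Phi}
For every fixed $R$, and all $t,t'$ with $|t_i|,|t_i'|\le R$,
\[
|\Phi(t,t')|\le C\prod_{i=1}^r\Gamma_{k,n}(|t_i|)\,\Gamma_{n,k}(|t_i'|).
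\]
\end{lemma}

\begin{proof}
We regard the $\gamma_{xj}$ as an orthonormal basis of $\pp$. Put
$\hat\sigma=(g\otimes g')^*\sigma(g\otimes g')$ and $Z_0=\operatorname{diag}(t_x+t_j')$, so
that $\det(1+\sigma Z)=\det(1+\hat\sigma Z_0)$. The operator $Z_0$ vanishes outside the
set of pairs $(x,j)$ with $|x|\le r$ or $|j|\le r$. So the determinant equals its
principal minor on this set. Let $P$ be the corresponding coordinate projection. We
bound the minor by Hadamard's inequality.

The $4r^2$ columns with $|x|,|j|\le r$ have length at most $1+2R$. For $|x|\le r$ and
any $j$ put
\[
d_{xj}=\|P(1+t_x\hat\sigma)\gamma_{xj}\|^2
=1+2\hat\sigma_{xj,xj}\Re t_x+|t_x|^2\|P\hat\sigma\gamma_{xj}\|^2 .
\]
For $|j|>r$ this is the squared length of the column $(x,j)$. We have
$\sum_j\hat\sigma_{xj,xj}=\sum_j(Y_j)_{xx}=2\omega_x$. Let $U'$ be the analogue of $U$ for
$g'$, and let $u$ be the column $x$ of $U$. Since $P$ is at most the sum of the
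projections on $|x|\le r$ and on $|j|\le r$,
\[
\sum_j\|P\hat\sigma\gamma_{xj}\|^2\le
\|(U^*\otimes1)\sigma(u\otimes1)\|_{HS}^2+\|(1\otimes U'^*)\sigma(u\otimes1)\|_{HS}^2
=2k\theta_x+2r .
\]
The last term was computed as $\sum_{y,j,l}|u_y|^2S_{yj}^2|U'_{jl}|^2$. Apply the
inequality of arithmetic and geometric means to the numbers $d_{xj}$, $|j|>r$,
together with $2r$ ones:
\[
\prod_{|j|>r}d_{xj}\le\Bigl(\frac{2r+\sum_jd_{xj}}{2k}\Bigr)^{2k}
\le C(1+|t_x|^2\theta_x)^{2k}e^{4R|\omega_x|}.
\]
The columns with $|j|\le r<|x|$ are treated in the same way. Thus
$|\det(1+\sigma Z)|^{1/2}$ is at most a constant times the product of
\begin{equation}\label{eq:factor}
\prod_{x\in[\pm r]}(1+|t_x|^2\theta_x)^{k/2}e^{R|\omega_x|}
\end{equation}
and the analogous function of $g'$.

For all $s\ge0$ and $\theta\in[0,1]$ we have
$(1+s^2\theta)^k\le\Gamma_{k,n}(s)e^{(1+\delta)nf(\theta)}$. For $\theta\le1-1/A$ this is the
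definition of $\Gamma_{k,n}$. For larger $\theta$ we have
$e^{(1+\delta)nf(\theta)}\ge A^{(1+\delta)n}\ge2^{k+(1+\delta)n}$, while the value at
$\theta=1/2$ gives $\Gamma_{k,n}(s)\ge(1+s^2)^k2^{-k-(1+\delta)n}$. Hence
\eqref{eq:factor} is at most
\[
\prod_{i=1}^r\Gamma_{k,n}(|t_i|)\cdot
\exp\Bigl((1+\delta)\frac n2\sum_xf(\theta_x)+R\sum_x|\omega_x|\Bigr).
\]
The exponential has a bounded integral by H\"older's inequality and
Lemma~\ref{lem:haar}. It remains to apply Proposition~\ref{prop:integral}.
\end{proof}

To state the resulting bound on the coefficients, put for $p\in\ZZ$ and $m\ge0$
\[
\tau(p)=4\max\{(n+p)(k-p),1\},\qquad
\mathcal A(m)=\prod_{p=0}^{m-1}\tau(p),\qquad\mathcal B(m)=\prod_{p=1}^m\tau(-p).
\]
Treating the cases $|p|\le\min(n,k)/2$ and $|p|>\min(n,k)/2$ separately, we see that
\begin{equation}\label{eq:tau}
cN^2(1+|p|)^{-2}\le\tau(p)\le N^2 .
\end{equation}

\begin{lemma}\label{lem:products}
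For all $\alpha,\beta$ with at most $r$ rows,
\[
|L(s_\alpha s_{\beta'})|\le Ce^{-c(|\alpha|+|\beta|)}\prod_{i=1}^r\mathcal A(\alpha_i)\mathcal B(\beta_i).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:dual} we may assume that $\alpha_1\le k$ and $\beta_1\le n$. We claim that
there are constants $R,c$ such that for every integer $0\le m\le k$ some
$s\in[1/R,R]$ satisfies
\begin{equation}\label{eq:radius}
s^{-2m}\Gamma_{k,n}(s)\le e^{-cm}\prod_{p=0}^{m-1}\frac{k-p}{n+p}.
\end{equation}
Write $\tilde n=(1+\delta)n$. For real $0\le m<k$ put $s_m^2=(\tilde n+m)/(k-m)$. The
maximum in $\Gamma_{k,n}(s_m)$ is attained at $\theta=m/(\tilde n+m)$, which gives
\[
s_m^{-2m}\Gamma_{k,n}(s_m)=\frac{k^k}{(k-m)^{k-m}}\,
\frac{\tilde n^{\tilde n}}{(\tilde n+m)^{\tilde n+m}}
=\exp\int_0^m\log\frac{k-p}{\tilde n+p}\,dp .
\]
Choose $c$ so that $(n+p)/(\tilde n+p)\le e^{-2c}$ on $[0,k]$. Since $(k-p)/(n+p)$
decreases, for integer $m\le k$ the last expression is at most
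$e^{-2cm}\prod_{p<m}(k-p)/(n+p)$.

Let $m_0=(1-\varepsilon)k$ with $0<\varepsilon<1/2$. For $m\le m_0$ take $s=s_m$. For
$m>m_0$ take $s=s_{m_0}$. This adds to the integral above the term
\[
\int_{m_0}^m\log\frac{(k-m_0)(\tilde n+p)}{(k-p)(\tilde n+m_0)}\,dp
\le\varepsilon k\Bigl(1+\log\frac Nn\Bigr),
\]
which is at most $cm$ if $\varepsilon$ is a small constant. This proves
\eqref{eq:radius}. The same holds with $n$ and $k$ exchanged.

By \eqref{eq:Phi}, the coefficient of
$\prod_i(t_i^2)^{\alpha_i+r-i}(t_i'^2)^{\beta_i+r-i}$ in $\Delta(t^2)\Delta(t'^2)\Phi(t,t')$
is $\pm L(s_\alpha s_{\beta'})/([n]_\alpha[k]_\beta)$. Apply Cauchy's inequality with the
radii from \eqref{eq:radius}, and use Lemma~\ref{lem:Phi}. Since $\alpha_i\le k\le Cn$,
we have $[n]_\alpha\le C\prod_i\prod_{p=0}^{\alpha_i-1}4(n+p)^2$, and similarly for
$[k]_\beta$. We get
\[
|L(s_\alpha s_{\beta'})|\le Ce^{-c(|\alpha|+|\beta|)}
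\prod_{i=1}^r\Bigl(\,\prod_{p=0}^{\alpha_i-1}\tau(p)\prod_{p=0}^{\beta_i-1}\tau(-p)\Bigr).
\]
By \eqref{eq:tau} the last product is at most $C(1+\beta_i)^2\mathcal B(\beta_i)$. The
polynomial factor is absorbed by decreasing $c$.
\end{proof}

\subsection{Diagrams of bounded rank}

A Schur function of rank $r$ is an alternating sum of products $s_\alpha s_{\beta'}$.
The sizes of these products differ exponentially, so the sum has to be chosen with
care. Consider a sequence, indexed by $N$, of polynomials
$P=\sum P_{pq}u^pv^q$ in $u=(u_1,\dots,u_r)$ and $v=(v_1,\dots,v_r)$, with multi-indices
$p,q$. We say that it \emph{has order} $m\in\ZZ$ if for some $C,c>0$ and all $p,q$
\[
|P_{pq}|\le CN^{-2m}e^{-c(|p|+|q|)}\prod_{i=1}^r\mathcal A(p_i)\mathcal B(q_i).
\]

\begin{lemma}\label{lem:division}
Let $P$ have order $m$. Then $u_iP$ and $v_iP$ have order $m+1$. If $P=(u_i-v_j)G$ with
a polynomial $G$, then $G$ has order $m-1$.
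\end{lemma}

\begin{proof}
The first statement follows from the lower bound in \eqref{eq:tau}. For the second,
fix the exponents of all variables except $u_i,v_j$, and let $p,q$ now denote the
exponents of these two. Comparing coefficients we get two formulas,
\[
G_{pq}=\sum_{l=0}^qP_{p+1+l,\,q-l}=-\sum_{l=0}^pP_{p-l,\,q+1+l}.
\]
Put $d=p+q+1$ and $z_l=\mathcal A(l)\mathcal B(d-l)$. The terms of the first sum carry
the weights $z_{p+1},\dots,z_d$, and those of the second carry $z_0,\dots,z_p$. We have
$z_{l+1}/z_l=\tau(l)/\tau(l-d)$, and $\tau(l)$ is a nonincreasing function of
$|l-(k-n)/2|$. So this ratio is at least $1$ for $l\le(k-n+d)/2$ and at most $1$ for
larger $l$.

If $p\le(k-n+d)/2$, we use the second sum, whose weights are at most $z_p$.
Otherwise we use the first sum, whose weights are at most $z_{p+1}$. By \eqref{eq:tau},
both $z_p$ and $z_{p+1}$ are at most $N^2\mathcal A(p)\mathcal B(q)$. The number of
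terms is at most $d$, and it is absorbed by decreasing $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
It is enough to treat rank exactly $r$. Let $H(u)=\sum_mh_mu^m$ be the generating
series of complete symmetric functions. We apply $L$ to power series
coefficientwise. The results are polynomials, because $L$ vanishes in degrees above
$nk$. For $0\le m\le r$ and the variables $u_1,\dots,u_m,v_1,\dots,v_m$, the Cauchy
identities give
\[
G_m(u,v):=\Delta(u)\Delta(v)\,L\Bigl(\prod_{i=1}^m\frac{H(u_i)}{H(v_i)}\Bigr)
=\sum_{\alpha,\beta}(-1)^{|\beta|}L(s_\alpha s_{\beta'})
\det\bigl[u_i^{\alpha_j+m-j}\bigr]\det\bigl[v_i^{\beta_j+m-j}\bigr].
\]
By Lemma~\ref{lem:products} and the first part of Lemma~\ref{lem:division}, $G_m$ has
order $m(m-1)$.

Now put
\[
D(u,v)=L\Bigl(\det\Bigl[\frac{H(u_i)/H(v_j)-1}{u_i-v_j}\Bigr]_{i,j=1}^r\Bigr).
\]
The matrix entries equal $\sum_{p,q\ge0}s_{(p|q)}u_i^p(-v_j)^q$, in Frobenius notation.
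By Giambelli's formula \cite[I.3]{Mac}, for $\nu=(p_1,\dots,p_r|q_1,\dots,q_r)$ the
coefficient $D_{pq}$ is $\pm L(s_\nu)$.

Expand the determinant of the difference of two matrices in complementary minors,
and evaluate both minors by Cauchy's determinant formula. This gives
\[
D(u,v)\prod_{i,j=1}^r(u_i-v_j)=\sum_{m=0}^r\ \sum_{|I|=|J|=m}G_m(u_I,v_J)\,R_{IJ}(u,v),
\]
where $R_{IJ}$ is a homogeneous polynomial of degree $r^2-r-m(m-1)$ that does not
depend on $N$. So the left side has order $r^2-r$. Dividing by the $r^2$ linear
factors with Lemma~\ref{lem:division}, we find that $D$ has order $-r$:
\[
|L(s_\nu)|\le CN^{2r}e^{-c|\nu|}\prod_{i=1}^r\mathcal A(p_i)\mathcal B(q_i).
\]
On the other hand, the $i$-th diagonal hook of $\nu$ has the contents
$-q_i,\dots,p_i$. Hence, for $\nu\subset k^n$,
\[
\sqrt{[n]_\nu[k]_{\nu'}}\ge\prod_{(i,j)\in\nu}\tau(j-i)
=\prod_{i=1}^r\tau(p_i)\mathcal A(p_i)\mathcal B(q_i).
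\]
The theorem follows from \eqref{eq:EQ} and \eqref{eq:tau}.
\end{proof}

\section{Limiting behavior of the local statistics}\label{sec:local}

Theorem~\ref{thm:decay} shows that only small diagrams $\nu$ matter. It remains to
check that a local observable is almost orthogonal to the corresponding $Q_\nu$. We
write $\|\phi\|_I^2=\sum_{a\in I}\phi(a)^2$.

\begin{lemma}\label{lem:overlap}
Let $F$ be a real function of $(\eta_a)_{a\in I}$. For $\nu\neq\emptyset$,
\[
|\EE[FQ_\nu]|\le4\|F\|_\infty\,\|\phi_{n+\nu_1-1}\|_I\,\|\phi_{n-\nu_1'}\|_I .
\]
If $F$ is a polynomial of degree at most $r$, then $\EE[FQ_\nu]=0$ whenever the rank of
$\nu$ exceeds $r$.
\end{lemma}

\begin{proof}
Regard the $\Psi_\nu$ as vectors in $\bigwedge\ell^2\{1,\dots,N\}$, with creation and
annihilation operators $\chi^*(\phi)$ and $\chi(\phi)$. Then
$\eta_a=\chi^*(\delta_a)\chi(\delta_a)$ and
$\EE[FQ_\nu]=\langle\Psi_\nu,F\Psi_\emptyset\rangle$. The rank of $\nu$ is the number of
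factors $\phi_m$ with $m\ge n$ in $\Psi_\nu$, and each $\eta_a$ replaces at most one
factor. This proves the second statement.

For the first, put $\phi=\phi_{n+\nu_1-1}$ and $\phi'=\phi_{n-\nu_1'}$. Then
$\Psi_\nu=\chi^*(\phi)\chi(\phi')\Psi'$ for a unit vector $\Psi'$, while
$\chi(\phi)\Psi_\emptyset=\chi^*(\phi')\Psi_\emptyset=0$. Therefore
\[
\langle\Psi_\nu,F\Psi_\emptyset\rangle
=\bigl\langle\Psi',\{\chi^*(\phi'),[\chi(\phi),F]\}\Psi_\emptyset\bigr\rangle .
\]
Since $F$ is an even polynomial in the operators attached to the sites of $I$, we may
replace $\phi$ and $\phi'$ here by their restrictions to $I$. The bound follows,
because $\|\chi(\phi)\|=\|\phi\|$.
\end{proof}

\begin{lemma}\label{lem:krawtchouk}
(a) If $I$ is as in Theorem~\ref{thm:main}(a) and $m=2n+O(1)$, then
$\|\varphi_m\|_I\to0$.

(b) For every $\varepsilon>0$ there is $\varepsilon'>0$ such that $\varphi_m(a)^2\le C/N$
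for $1\le a\le2\sqrt{nk}-\varepsilon N$ and $|m-2n|\le\varepsilon'N$.
\end{lemma}

\begin{proof}
(a) Pass to a subsequence along which $\sqrt{nk}/N\to b>0$ and the endpoints of the
intervals of $I/N$ converge. Then $b_{m+p}/N\to b$ for every fixed $p$. By
\eqref{eq:recurrence}, the moments of $\sum_a\varphi_m(a)^2\delta_{a/N}$ converge to those
of the arcsine law on $[-2b,2b]$. This law has no atoms, and the limit of $I/N$ meets
its support in a finite set.

(b) For small $\varepsilon'$ we have $a/b_m\le2-\varepsilon'$ and $b_{m+1}/b_m=1+O(1/N)$
in this range of $m$. So
\[
E_m=\varphi_m(a)^2+\varphi_{m-1}(a)^2-\frac a{b_m}\varphi_m(a)\varphi_{m-1}(a)
\]
is comparable to $\varphi_m(a)^2+\varphi_{m-1}(a)^2$. The form $x^2+y^2-\kappa xy$ is
invariant under $(x,y)\mapsto(\kappa x-y,x)$, so \eqref{eq:recurrence} gives
$E_{m+1}=E_m(1+O(1/N))$. Thus all $E_m$ in the range are comparable. Their sum is
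bounded because $\sum_m\varphi_m(a)^2=1$, and hence each is $O(1/N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Expand $F$ in the basis $Q_\nu$. Lemma~\ref{lem:overlap} and Theorem~\ref{thm:decay} give,
for every polynomial $F$ of degree at most $r$ in the $\eta_a$,
\begin{equation}\label{eq:master}
|\EE_MF-\EE F|\le C\sum_{\nu\neq\emptyset}e^{-c|\nu|}\,|\EE[FQ_\nu]|.
\end{equation}
The sum of $e^{-c|\nu|}$ over all Young diagrams is finite.

(a) Let $\tilde Q_\nu$ be the conditional expectation of $Q_\nu$ given
$(\eta_a)_{a\in I}$ under $\mu_{n,k}$. Then
$|\EE[FQ_\nu]|\le\|\tilde Q_\nu\|_2\sqrt{\Var F}$ and $\|\tilde Q_\nu\|_2\le1$. By dominated
convergence it suffices to show that $\|\tilde Q_\nu\|_2\to0$ for each fixed
$\nu\ne\emptyset$.

Lemma~\ref{lem:overlap}, applied to $\sgn\tilde Q_\nu$, and Lemma~\ref{lem:krawtchouk}(a)
give $\|\tilde Q_\nu\|_1\to0$. The fermionic hypercontractive inequality of Carlen and
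Lieb \cite{CL} implies that $\|X\|_4\le3^{d/2}\|X\|_2$ for an operator $X$ homogeneous of
degree $d$, the norms being defined by the normalized trace. By
Proposition~\ref{prop:homogeneous}, $\|\tilde Q_\nu\|_4\le\|Q_\nu\|_4\le9^{|\nu|}$. Hence
$\|\tilde Q_\nu\|_2\le\|\tilde Q_\nu\|_1^{1/3}\|\tilde Q_\nu\|_4^{2/3}\to0$.

(b) The indicator $F$ of any event determined by $(\eta_a)_{a\in I}$ is a polynomial of
degree at most $r$. By Lemmas~\ref{lem:overlap} and~\ref{lem:krawtchouk}(b),
$|\EE[FQ_\nu]|\le C/N$ for $0<|\nu|\le\varepsilon'N/4$. The remaining part of
\eqref{eq:master} is exponentially small in $N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limits}]
Under a determinantal measure with a Hermitian kernel, the number of particles in a
set is distributed as a sum of independent Bernoulli variables \cite{HKPV}. So the
centered height $\mathcal H_a=\sum_{b\le a}(\eta_b-\EE\eta_b)$ satisfies
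$\EE\mathcal H_a^8\le CN^4$. By \eqref{eq:master}, $\EE_M\mathcal H_a^4\le CN^2$, and a union
bound gives $\max_a|\mathcal H_a|/N\to0$ in $\mu_M$-probability. This proves (i).

Statements (ii)--(iv) hold for $\mu_{n,k}$ by \cite{NS,NNS}. They concern finitely many
sites at a time, so they follow from Theorem~\ref{thm:main}(a).

For (v), fix $s$ and let $I$ be the set of sites $a>2\sqrt{nk}+s\varsigma$. The
Krawtchouk kernel $\mathbb K(a,a')=\sum_{m<2n}\varphi_m(a)\varphi_m(a')$ satisfies
$\det(1-\mathbb K)_I\to F_2(s)$, the Tracy--Widom distribution function
\cite{GTW,Joh,BKMM}. Since $\det(1-\mathbb K)_I\le\exp(-\tr_I\mathbb K)$, the trace of
$\mathbb K$ on $I$ is bounded. The kernel of $\mu_{n,k}$ is
$\mathbb K(a,a')-\mathbb K(a,-a')$, and by the Christoffel--Darboux formula
\[
\mathbb K(a,-a')=-b_{2n}\bigl(\varphi_{2n}(a)\varphi_{2n-1}(a')+\varphi_{2n-1}(a)\varphi_{2n}(a')\bigr)
\int_0^\infty e^{-za}e^{-za'}dz .
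\]
The trace norm of this kernel on $I$ is at most
$C\|\varphi_{2n}\|_I\|\varphi_{2n-1}\|_I$, which tends to $0$. So $X=\sum_{a\in I}\eta_a$
satisfies $\mu_{n,k}(X=0)\to F_2(s)$ and $\EE X\le C$. The $m$-th factorial moment of $X$
is at most $(\EE X)^m$. Therefore every subsequential limit law of $X$ under $\mu_{n,k}$
is determined by its moments. By Theorem~\ref{thm:main}(a),
$\EE_MX^m-\EE X^m\to0$ for all $m$, and hence $\mu_M(X=0)\to F_2(s)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:margins}]
Proctor's bijection preserves weights \cite{Proctor}, which gives \eqref{eq:margins}.
The vectors $e_M$, $M\in\mathcal M$, form an orthonormal basis of the weight space
$(w,w')$. So \eqref{eq:margins} is also the average of $\mu_M$ over $\mathcal M$.
Corollary~\ref{cor:limits} holds along every admissible sequence, hence uniformly over
$M\in\mathcal M$ with $\|S\|\le(1-\varepsilon)\sqrt{4nk}$. It remains to show that, for a
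small fixed $\varepsilon$, the other matrices form a vanishing fraction of $\mathcal M$.

If $\|S\|>(1-\varepsilon)\sqrt{4nk}$, then $\|S-uv^{\mathsf T}\|_{HS}^2\le8\varepsilon nk$ for
some real vectors $u,v$. So $S$ differs from $(\sgn u)(\sgn v)^{\mathsf T}$, where
$\sgn0=1$, in at most $8\varepsilon nk$ entries. The number of such matrices is at most
$4^N\exp(c(\varepsilon)N^2)$, where $c(\varepsilon)\to0$ as $\varepsilon\to0$.

To bound $|\mathcal M|$ from below, fix one of its elements. Call $(x,y,j,l)$ a
\emph{switch} if $|x|\ne|y|$, $|j|\neq|l|$, $S_{xj}=S_{yl}=1$ and $S_{xl}=S_{yj}=-1$.
Changing the signs of these four entries, and of the four entries with opposite
indices, preserves the weight. Let $d_{xy}$ be the number of $j$ with $S_{xj}=1$ and
$S_{yj}=-1$. By (B),
\[
d_{xy}-d_{yx}=w_x-w_y=o(N),\qquad\sum_{x,y}d_{xy}=\sum_j(n^2-w_j'^2)=(2+o(1))kn^2 .
\]
By the Cauchy--Schwarz inequality there are
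$\sum_{x,y}d_{xy}d_{yx}-O(N^3)\ge cN^4$ switches. Each of them shares one of its eight
entries with $O(N^2)$ others. So we can choose $cN^2$ disjoint switches and perform any
subset of them. This gives $|\mathcal M|\ge2^{cN^2}$ with $c$ independent of
$\varepsilon$, which ends the proof.
\end{proof}

\section{Conclusion and future work}

We have shown that the local limits of the symplectic skew Howe measure do not
require averaging over zero-one matrices. When $n$ and $k$ are comparable, they hold
for each balanced matrix whose sign matrix stays away from rank one. The proof
compares $\mu_M$ with $\mu_{n,k}$ directly, so that one estimate,
Theorem~\ref{thm:decay}, covers the bulk, the wall, the corner and the edge.

The following questions are not settled here.
\begin{enumerate}
\item \textbf{Unbalanced matrices.} If the coordinates of the weight are of order $N$,
the limit shape can change. Further exceptions also appear, since $\mu_M$ is a point
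mass when $e_M$ is a highest weight vector. Find the matrices for which the sine
process survives.
\item \textbf{The transition near rank one.} Determine how many entries of the matrix
in Proposition~\ref{prop:exception} must be changed to restore the sine process, and
describe the intermediate local processes.
\item \textbf{Other dual pairs.} Extend Theorem~\ref{thm:main} to the orthogonal pairs,
and to $\GL_n\times\GL_k$ with biregular bipartite graphs of any density.
\end{enumerate}

\section{Appendix}

Here we prove Lemma~\ref{lem:haar}. We write $\mathbf E$ for expectations over random
matrices, $|X|$ for the Hilbert--Schmidt norm, and $U_x$ for the row $x$ of $U$.

\begin{lemma}\label{lem:test}
Let $B_x$, $x\in[\pm n]$, be deterministic positive definite $2r\times2r$ matrices with
$\|B_x\|\le K$. Then
\begin{equation}\label{eq:test}
\mathbf E\exp\sum_x\Bigl(nU_x(1-B_x)U_x^*+\frac12\log\det B_x\Bigr)\le C(r,K).
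\end{equation}
\end{lemma}

\begin{proof}
Let $G$ be a $2n\times2r$ matrix whose rows $G_x$, $x>0$, are independent standard
complex Gaussian vectors, and $G_{-x,-y}=\sgn(xy)\overline{G_{xy}}$. The rows with $x<0$
are also independent and standard. Since
$\mathbf E\exp(G_x(1-B)G_x^*)=1/\det B$, the Cauchy--Schwarz inequality between the two
groups of rows gives
\begin{equation}\label{eq:gauss}
\mathbf E\exp\frac12\sum_x\bigl(G_x(1-B_x)G_x^*+\log\det B_x\bigr)\le1 .
\end{equation}
The law of $G$ is invariant under $\Sp_{2n}\cap U(2n)$. So we may take $G=UW$, where
$W=(G^*G)^{1/2}$ is independent of $U$.

Write $W=\sqrt{2n}+\Xi$. Then $\|\Xi\|\le\|W^2-2n\|/\sqrt{2n}$, so
$\mathbf E\|\Xi\|^2=O(1)$. From $\mathbf EW^2=2n$ we get
$2\sqrt{2n}\,\mathbf E\Xi=-\mathbf E\Xi^2=O(1)$. Hence
$\mathbf E[W(1-B_x)W]=2n(1-B_x)+O(1)$. Now apply Jensen's inequality to \eqref{eq:gauss}
conditionally on $U$, and use $\sum_x|U_x|^2=2r$.
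\end{proof}

For a Hermitian contraction $X$ put $J(X)=\tr f(X^2)$, so that
$|X|^2\le J(X)\le A|X|^2$. For two columns $j,l$ of $S$, the pair $(S_{xj},S_{xl})$ can
take four values. Let $\pi_{jl}$ be the smallest of their four frequencies among the
$2n$ rows.

\begin{lemma}\label{lem:pair}
There is $c_0=c_0(A)\in(0,1]$ such that for every fixed $\varepsilon\in(0,1/2)$ and all
$j,l\in[\pm k]$,
\[
\mathbf E\exp\Bigl((1+c_0\pi_{jl}-\varepsilon)\frac n4\bigl(J(Y_j)+J(Y_l)\bigr)\Bigr)
\le C\exp\Bigl(C\,\frac{w_j'^2+w_l'^2}n\Bigr).
\]
\end{lemma}

\begin{proof}
Define $\kappa\in(0,1)$ by $-\log(1-\kappa^2)=1+\log A$. For a Hermitian contraction $X$,
let $\hat X$ be obtained by moving each eigenvalue to the nearest point of
$[-\kappa,\kappa]$. By \eqref{eq:f}, $-\log\det(1-\hat X^2)\ge J(X)$.

Fix Hermitian contractions $X_1,X_2$, and put
\[
B_x^{(1)}=(1+S_{xj}\hat X_1)^{-1},\quad B_x^{(2)}=(1+S_{xl}\hat X_2)^{-1},\quad
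B_x=\frac{B_x^{(1)}+B_x^{(2)}}2,\quad D_i=\hat X_i(1-\hat X_i^2)^{-1}.
\]
Let $\mathcal L(X_1,X_2)$ be the exponent in \eqref{eq:test} for these $B_x$. We bound it
from below on the event
\begin{equation}\label{eq:event}
|Y_j-X_1|\le n^{-1/2},\qquad|Y_l-X_2|\le n^{-1/2}.
\end{equation}
We have $B_x^{(1)}=(1-\hat X_1^2)^{-1}-S_{xj}D_1$ and $\tr D_1(X_1-\hat X_1)\ge0$. Therefore
\[
\sum_xU_x(1-B_x^{(1)})U_x^*=\tr D_1(Y_j-\hat X_1)\ge-Cn^{-1/2}|X_1|.
\]
The column $j$ contains $n+w_j'$ entries $1$ and $n-w_j'$ entries $-1$. Hence
\[
\sum_x\log\det B_x^{(1)}\ge nJ(X_1)-C|w_j'|\,|X_1| .
\]
The same two bounds hold for $B^{(2)}_x$.

The gain comes from the strict concavity of $\log\det$. For positive definite matrices
of norm at most $(1-\kappa)^{-1}$ it gives
\[
\log\det B_x\ge\frac12\log\det B_x^{(1)}+\frac12\log\det B_x^{(2)}+c\,|B_x^{(1)}-B_x^{(2)}|^2 .
\]
Here $B_x^{(1)}-B_x^{(2)}=D_0-S_{xj}D_1+S_{xl}D_2$, with $D_0$ independent of $x$. Each
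pair of signs occurs at least $2n\pi_{jl}$ times, and $|D_i|\ge\kappa|X_i|$. By the
parallelogram law,
\[
\sum_x|B_x^{(1)}-B_x^{(2)}|^2\ge8n\pi_{jl}\bigl(|D_1|^2+|D_2|^2\bigr)
\ge\frac{8\kappa^2}A\,n\pi_{jl}\bigl(J(X_1)+J(X_2)\bigr).
\]
Put $z^2=|X_1|^2+|X_2|^2$ and $\Lambda=\sqrt n+|w_j'|+|w_l'|$. Adding the bounds, we get
\[
\mathcal L(X_1,X_2)\ge(1+c_0\pi_{jl})\frac n4\bigl(J(X_1)+J(X_2)\bigr)-C\Lambda z .
\]

On the event \eqref{eq:event} the ordered eigenvalues of $Y_j$ and $X_1$ differ by at
most $n^{-1/2}$. As $f$ is Lipschitz, $nJ(Y_j)\le nJ(X_1)+C\sqrt n\,z+C$, and the same
holds for $Y_l$ and $X_2$. Thus the exponent in the lemma is at most
\[
\mathcal L(X_1,X_2)-\frac{\varepsilon n}4z^2+C\Lambda z+C
\le\mathcal L(X_1,X_2)-\frac{\varepsilon n}8z^2+C\frac{\Lambda^2}n .
\]
Let $X_1,X_2$ run over a maximal $n^{-1/2}$-separated set of Hermitian contractions.
The events \eqref{eq:event} cover the probability space. Since the dimension is fixed,
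the sum of $e^{-\varepsilon nz^2/8}$ over these pairs is bounded. It remains to sum over
the pairs and apply Lemma~\ref{lem:test} to each of them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:haar}]
Put $\varrho_{jl}=(S^{\mathsf T}S)_{jl}/(2n)$. The frequency of the pair of signs $(s,s')$
in the columns $j,l$ is $\frac14(1+sw_j'/n+s'w_l'/n+ss'\varrho_{jl})$. By (B),
$4\pi_{jl}\ge1-|\varrho_{jl}|-o(1)$. Moreover,
\[
\frac1{4k^2}\sum_{j,l}\varrho_{jl}^2=\frac{\tr(S^{\mathsf T}S)^2}{(4nk)^2}\le\frac{\|S\|^2}{4nk}.
\]
So by (C) the average of $\pi_{jl}$ is bounded below by a positive constant.

Let $h$ be the harmonic mean of the $4k^2$ numbers $h_{jl}=1+c_0\pi_{jl}-\varepsilon$.
Since $(1+c_0\pi_{jl})^{-1}\le1-c_0\pi_{jl}/2$, we can fix $\varepsilon$ and $\delta>0$ so
that $h\ge1+2\delta$ for all large $N$. By the convexity of $f$,
\[
\sum_xf(\theta_x)\le\frac1{2k}\sum_j\sum_xf\bigl((Y_j^2)_{xx}\bigr)
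\le\frac1{2k}\sum_jJ(Y_j)=\frac1{4k^2}\sum_{j,l}\frac{J(Y_j)+J(Y_l)}2 .
\]
Apply H\"older's inequality with the weights $h/(4k^2h_{jl})$. They sum to $1$ and are
at most $C/k^2$. By Lemma~\ref{lem:pair},
\[
\mathbf E\exp\Bigl(h\,\frac n2\sum_xf(\theta_x)\Bigr)\le C\exp\Bigl(\frac C{nk}\sum_jw_j'^2\Bigr),
\]
which is bounded by (A) and (B). This proves \eqref{eq:haar}.

A column of $U$ is uniformly distributed on the unit sphere of $\CC^{2n}$. So we may
write $|U_{yx}|^2=\zeta_y/\sum_{y'}\zeta_{y'}$, where the $\zeta_y$ are independent standard
exponential variables. Their sum has mean $2n$ and is independent of the ratios. By
Jensen's inequality and $w_{-y}=-w_y$,
\[
\mathbf Ee^{\pm R\omega_x}\le\mathbf E\exp\Bigl(\pm\frac R{2n}\sum_yw_y\zeta_y\Bigr)
=\prod_{i=1}^n\Bigl(1-\frac{R^2w_i^2}{4n^2}\Bigr)^{-1}.
\]
By (B) this holds for large $N$ and the product is bounded, which ends the proof.
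\end{proof}

\end{document}
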